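\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\hs}{\widehat{\mathbf{s}}}
\newcommand{\ts}{\widetilde{\mathbf{s}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\seeapp}{\begin{IEEEproof}See the Appendix.\end{IEEEproof}}

\begin{document}

\title{On the Collusion Resistance of Additive Fingerprints:\\ Host Estimation, Alphabet Size, and Secrecy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

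\begin{abstract}
This paper determines how many colluders a system of bounded additive fingerprints can withstand when every attack within a fixed mean squared distortion is allowed. There are $M\geq N$ users, and the host has $N$ independent samples that are uniform on a long enough interval and known to the detector. Let $n=N/\ln M$. For i.i.d.\ fingerprints from any distribution on $[0,1]$, the critical coalition size is, up to constant factors, the least $K$ with $nr_K\leq K$, where $r_K$ is the mean squared error of the Pitman estimate of a host sample from $K$ copies. Estimating the host and adding noise is thus an optimal attack on each such system, up to a constant factor. Among all designs with $q$ symbols and no shared secret key, the largest critical size is $(1+o(1))\ln n/\ln\sec\frac{\pi}{q+1}$ as $n\to\infty$ with $q=n^{o(1)}$, and a raised cosine distribution attains it. Finally, if the entries are independent given a secret key of entropy at most $H$, the largest critical size is $\min\{\sqrt n,\,q^2+\sqrt{H/\ln M}\}$ up to powers of $\ln N$.
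\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{distributor} who wishes to trace illegal copies of a host signal can add a different fingerprint to the copy of each user. The main threat is collusion, in which several users compare their copies and produce a forgery that is close to the host but implicates none of them. The basic figure of merit of a design is the number of colluders that this requires.

For a host of length $N$ and $M$ users, Kilian \emph{et al.} \cite{kilian} showed that Gaussian fingerprints resist $\Omega(\sqrt{N/\ln M})$ colluders. Ergun, Kilian, and Kumar \cite{ekk} showed that averaging followed by noise imposes a square root limit on every design. Against Gaussian fingerprints, averaging is the best order-statistic attack \cite{km}. Other distributions can be much more vulnerable to nonlinear attacks \cite{stone,zhao}.

Etesami and Kiyavash \cite{ek} exhibited an extreme case. When the fingerprints take finitely many values, the differences between copies often identify the fingerprints. In this way $O(\ln N)$ colluders recover the host exactly, both for several random designs and for the equiangular tight frame (ETF) design of \cite{etf}. They suggested choosing the symbol distribution so that the error probability of this estimate is as large as possible. Their analysis bounds the cost of one attack. It leaves open whether another attack is far better, which distribution is best, and how much is gained from secret biases such as those of Tardos \cite{tardos}.

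Guarantees against all attacks are known in other settings. Under the marking assumption, Tardos codes have optimal length up to a constant \cite{tardos}. Their large-coalition rates are studied in \cite{at,hm,bsk}, and the storage needed for their biases in \cite{nuida}. Moulin \cite{moulin} treats distortion constraints for a fixed coalition size through mutual information games. To our knowledge, these works do not determine the coalition size that a given additive distribution withstands, nor the best size for a given alphabet and key.

We answer the three questions for fingerprints of bounded amplitude, a mean squared distortion constraint, and a uniformly distributed host that the detector knows. Neither party has a computational limit. Let $M\geq N$ and $n=N/\ln M$, and let $K^*$ be the least coalition size at which reliable tracing fails.
\begin{itemize}
\item For i.i.d.\ fingerprints with any bounded distribution, $K^*$ is determined up to a constant factor by the error of the best shift-equivariant estimator of the host (Theorem \ref{thm:iid}). In particular, a fixed distribution has $K^*=\Theta(\sqrt n)$ if and only if its Fisher information is finite.
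\item For $q=n^{o(1)}$ symbols and no key, the largest $K^*$ is $(1+o(1))\ln n/\ln\sec\frac{\pi}{q+1}$ (Theorem \ref{thm:public}). The upper bound covers deterministic designs and arbitrary dependence between coordinates. For large $q$, the optimal distribution resists about $2q/\pi^2$ times as many colluders as the uniform one.
\item For $q$-ary codes whose entries are independent given a key of entropy at most $H$, the largest $K^*$ is $\min\{\sqrt n,q^2+\sqrt{H/\ln M}\}$ up to powers of $\ln N$ (Theorem \ref{thm:key}). In this class, the benefits of a large alphabet and of secrecy add and do not multiply.
\end{itemize}
All of our security results come from one detector, which converts the coalition's uncertainty about the host into evidence against its members. It needs no smoothness of the fingerprint distribution.

Section \ref{sec:setup} gives the model. Sections \ref{sec:attack} and \ref{sec:detect} describe the attack and the detector. Sections \ref{sec:iid}, \ref{sec:public}, and \ref{sec:key} contain the three main results, and Section \ref{sec:con} concludes. The proofs are collected in the Appendix.

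Logarithms are natural and entropy is in nats. Vectors and matrices are bold, $\one$ is the all-ones vector, $\|\cdot\|$ is the Euclidean norm, and $\I$ is an indicator. For a random vector, $\|\mathbf{V}\|_p=(\E\|\mathbf{V}\|^p)^{1/p}$.

\section{Problem Setup}\label{sec:setup}
User $j\in\{1,\dots,M\}$ receives
\[
\bx_j=\bs+\mathbf{f}_j,\qquad \mathbf{f}_j\in[0,1]^N,
\]
where $\bs$ is the host. The fingerprints are the columns of the matrix $\mathbf{F}=[f_{i,j}]$. We bound their amplitude, whereas \cite{ek} fixes their energy. The particular interval is only a choice of units.

The distributor first draws a secret key $w$, which has finitely many values and entropy $H$. It then draws the fingerprints independently from a distribution $P_w$ on $[0,1]^N$. The law of the key and the map $w\mapsto P_w$ are known to everyone. Only the shared key counts toward $H$, and the randomness of the individual fingerprints is free. A system is
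\begin{itemize}
\item \emph{$q$-ary} if each coordinate takes at most $q$ values under each $P_w$, where $q\geq2$ and the values are arbitrary reals that may depend on the coordinate and on $w$;
\item \emph{memoryless} if each $P_w$ is a product distribution;
\item \emph{public} if $H=0$.
\end{itemize}
We also count as public a \emph{deterministic} system, in which the columns of a known matrix are dealt to the users in a secret, uniformly random order. It is $q$-ary if each row has at most $q$ distinct values. The \emph{i.i.d.\ system with law $P$} is the public system whose entries are independent with distribution $P$.

An attack is any randomized map from the copies of a coalition to a forgery $\by\in\mathbb{R}^N$. The forgery is \emph{admissible} if
\[
\|\by-\bs\|^2\leq DN.
\]
Here $D>1$ is fixed, so a legitimate copy is admissible. The host is uniform on $[0,B]^N$ with $B\geq300\sqrt D$, independently of $(w,\mathbf{F})$. A detector sees $(\by,\bs,w,\mathbf{F})$ and names one user or nobody.

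\begin{definition}
A system is \emph{$K$-secure} if some detector has the following two properties for every coalition of at most $K$ users and every attack. It names an innocent user with probability at most $1/M$. The probability that the forgery is admissible and nobody is named is at most $1/M$. The \emph{critical size} $K^*$ is the least $K\geq1$ for which the system is not $K$-secure.
\end{definition}

Our attacks succeed in a stronger sense. An attack by $K$ uniformly random distinct users \emph{defeats} the system if, for every host and every detector, with probability at least $0.9$ the forgery is admissible and no colluder is named. This implies $K^*\leq K$.

We write
\[
L=\ln M,\qquad n=N/L,\qquad h=H/L.
\]
We assume throughout that $M\geq N$, that $n\geq1$, and that $N$ exceeds a constant depending on $D$. The letters $c,C,C_0,C_1$ denote positive constants that depend only on $D$.

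\section{Attack Strategy}\label{sec:attack}
The colluders $J_1,\dots,J_K$ form an estimate $\hs$ of the host and release
\begin{equation}\label{eq:forge}
\by=\hs+\sigma\mathbf{G},\qquad \sigma^2=(D-1)/2,
\end{equation}
where $\mathbf{G}$ is a standard Gaussian vector. The noise protects them if no single copy has much influence on $\hs$. The next lemma is a version of the arguments in \cite{ekk} and \cite[App.~A]{buv}. Put $\alpha=\sigma^2/12$.

\begin{lemma}\label{lem:mask}
Let $K\leq\sqrt N$. For each $j\leq K$, let $\hs^{(j)}$ be a function of $\bs$, $w$, and the fingerprints of the colluders other than $J_j$. Suppose that for every host, with probability at least $0.95$,
\begin{equation}\label{eq:stable}
\|\hs-\bs\|^2\leq N\quad\text{and}\quad\max_j\|\hs-\hs^{(j)}\|^2\leq\alpha L.
\end{equation}
Then the attack (\ref{eq:forge}) defeats the system.
\end{lemma}
\seeapp

If $\hs$ is the average of the copies, removing one fingerprint from the sum moves it by at most $\sqrt N/K$. This gives the known bound, valid for every system,
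\begin{equation}\label{eq:avg}
K^*\leq K_0:=\lceil\sqrt{n/\alpha}\,\rceil\leq\min\{C\sqrt n,\sqrt N\}.
\end{equation}

Better estimates use the differences between copies, as in \cite{ek}. Let $\bX=(X_1,\dots,X_K)$ have independent entries with law $P$, and let $\mathbf{a}(\bX)=(X_1-X_j)_{j\leq K}$. The colluders observe this vector of differences in each row $i$, and we call its value $\mathbf{a}_i$. The Pitman estimator \cite{pitman} and its mean squared error are
\begin{equation}\label{eq:pitman}
\widehat s_i=x_{i,J_1}-\E[X_1\mid\mathbf{a}(\bX)=\mathbf{a}_i],\qquad
r_K=r_K(P)=\E\operatorname{Var}(X_1\mid\mathbf{a}(\bX)).
\end{equation}
The estimate does not depend on which colluder serves as the reference, and $r_K$ is nonincreasing in $K$. Comparison with the sample mean gives $r_K\leq1/(4K)$.

For a public $q$-ary system, let $P_i$ be the distribution of an entry in row $i$. The maximum likelihood estimator, which for i.i.d.\ entries is the rule of \cite{ek}, is
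\begin{equation}\label{eq:ml}
\widehat s_i\in\arg\max_u\prod_{j=1}^KP_i(x_{i,J_j}-u).
\end{equation}

\begin{example}
Let the symbols $0,\frac12,1$ have probabilities $\frac14,\frac12,\frac14$, and let four colluders hold the symbols $(\frac12,\frac12,\frac12,1)$ in row $i$. The host value $s_i+\frac12$ with symbols $(0,0,0,\frac12)$ would produce the same copies. The two explanations have likelihoods $1/32$ and $1/128$. Thus (\ref{eq:ml}) returns $s_i$ and (\ref{eq:pitman}) returns $s_i+1/10$. Any attack must treat the two explanations alike, while the detector knows which one is true.
\end{example}

\section{Detection Strategy}\label{sec:detect}
We now turn the last observation into a detector. Consider a system with i.i.d.\ rows. Row $i$ has its own key $\theta_i\in[0,1)$, with $\Pr(\theta_i=0)\geq3/4$, and its entries are i.i.d.\ given $\theta_i$. An i.i.d.\ system is the case $\theta_i\equiv0$. Let $(\theta,\bX)$ denote the key and $K$ entries of one row. Define
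\[
\omega=(2D)^{-1/2},\qquad \psi(\theta,z)=(1-\theta)\cos\omega z+\theta\cos\omega(z-1).
\]

\begin{definition}\label{def:pair}
A \emph{shift pair of strength $v$} is a coupling of $(\theta,\bX)$ with a second copy $(\theta',\bX')$ such that $\bX'=\bX-t\one$ for a random real $t$. Its law must be invariant under exchanging the two copies and under permuting the $K$ users. Moreover, with
\[
\delta=|t+\theta'-\theta|,\qquad \nabla(z)=\psi(\theta',z-t)-\psi(\theta,z),
\]
we require, for all real $z$:
\begin{enumerate}
\item $\delta\leq1$ and $|\nabla(z)|\leq\omega\delta$;
\item $\E\delta^2=\E[\delta|t|]=v$;
\item $\E[\nabla(z)\mid\theta]=-\kappa\,\I\{\theta=0\}\cos\omega z$, for a constant $\kappa\in[\omega^2v/3,\omega^2v]$.
\end{enumerate}
\end{definition}

A shift pair supplies two explanations of the same copies, since $s\one+\bX=(s+t)\one+\bX'$. For fixed real $s$ and $y$, define
\begin{equation}\label{eq:score}
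W=\E\big[\I\{s+t\in[0,B]\}\nabla(y-s)\mid\theta,\bX\big],\qquad S=W-\E[W\mid\theta].
\end{equation}
We use a version of the conditional law of $(\theta',t)$ that is symmetric in the entries of $\bX$.

For a set $\cA$ of at most $K$ users, evaluate $S$ at $(s_i,y_i,\theta_i)$, with the symbols of $\cA$ in row $i$ as $|\cA|$ of the entries of $\bX$. Average over the remaining entries, drawn independently given $\theta_i$, and call the result $S_i(\cA)$. With $\gamma=1/500$, the detector computes
\[
\Lambda(\cA)=\prod_{i=1}^N\big(1+\gamma S_i(\cA)\big),\qquad
Z=\sum_{|\cA|\leq K}\frac{\Lambda(\cA)}{M^{4|\cA|}},\qquad
Z_j=\sum_{|\cA|\leq K,\ j\in\cA}\frac{\Lambda(\cA)}{M^{4|\cA|}}.
\]
It names a user with $Z_j\geq Z/(2M)$ if there is one.

\begin{lemma}\label{lem:trace}
There is $C_0\geq1$ such that, if the system has a shift pair of strength $v$ and $nv\geq C_0K$, then it is $K$-secure with this detector.
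\end{lemma}
\seeapp

The reason is that $W$ has mean zero given everything the colluders see. Whatever they output, their total score is therefore close to $\kappa\sum_i\I\{\theta_i=0\}\cos\omega(y_i-s_i)$, and the distortion constraint forces this sum to be large.

Exchangeable pairs are due to Stein \cite{stein}. Here they replace the differentiation with respect to a hidden bias that underlies the fingerprinting lemmas of \cite{tardos,dssuv}. Scoring sets of users follows the joint decoders of \cite{moulin,at}, and summing over the sets that contain a user is similar to the Bayesian decoder of \cite{furon}.

\section{Attack on Random I.I.D.\ Structures}\label{sec:iid}
Our first result reduces the security of an i.i.d.\ system to a one-dimensional estimation problem. Define
\[
K_{\rm est}=\min\{K\geq1:\ n\,r_K(P)\leq K\}.
\]

\begin{theorem}\label{thm:iid}
For every distribution $P$ on $[0,1]$, the i.i.d.\ system with law $P$ is $K$-secure whenever $nr_K(P)\geq C_0K$. Its critical size satisfies
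\[
cK_{\rm est}\leq K^*\leq CK_{\rm est},
\]
and the Pitman estimator followed by Gaussian noise defeats it with at most $CK_{\rm est}$ colluders. The constants do not depend on $P$.
\end{theorem}
\seeapp

Hence no attack, even one that mixes information across coordinates, needs fewer colluders than host estimation by more than a constant factor. The distribution may be discrete, singular, or dependent on $N$.

The Fisher information $I(P)$ equals $\int(p')^2/p$ if $P$ has a density $p$ that is absolutely continuous on $\mathbb{R}$. It is infinite otherwise.

\begin{corollary}\label{cor:fisher}
Fix $P$ on $[0,1]$ and let $n\to\infty$. If $I(P)<\infty$, then eventually $c\sqrt{n/I(P)}\leq K^*\leq C\sqrt{n/I(P)}$. If $I(P)=\infty$, then $K^*=o(\sqrt n)$.
\end{corollary}
\seeapp

\begin{example}
For the uniform density on $[0,1]$, the Pitman estimator is the midrange minus $1/2$, and $r_K=1/(2(K+1)(K+2))$. Therefore $K^*=\Theta(n^{1/3})$. The weakness of uniform fingerprints is classical \cite{stone,kilian}. Theorem \ref{thm:iid} shows that no attack improves on the order achieved by the midrange.
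\end{example}

\section{Attack on Public Finite Alphabet Structures}\label{sec:public}
Public $q$-ary systems include the ETF, symmetric random, and column-wise random fingerprints examined in \cite{ek}. For this class we obtain the leading constant. Let
\[
\beta_q=-\ln\cos\frac{\pi}{q+1},\qquad\text{so that}\qquad\frac{\pi^2}{2(q+1)^2}\leq\beta_q\leq\frac{\pi^2}{(q+1)^2}.
\]

\begin{definition}
The \emph{raised cosine distribution} on $q$ symbols is
\[
P\Big(\frac{k}{q+1}\Big)=\frac{2}{q+1}\sin^2\frac{\pi k}{q+1},\qquad k=1,\dots,q.
\]
\end{definition}

Its square root is the leading eigenvector of a path. This classical extremal profile also appears in phase estimation \cite{bw}.

\begin{theorem}\label{thm:public}
\begin{enumerate}
\item In every public $q$-ary system, the estimate (\ref{eq:ml}) is wrong in any given coordinate with probability at most $q^2e^{-K\beta_q}$. Thus $K\geq\ln(Nq^2/\epsilon)/\beta_q$ colluders recover the whole host with probability at least $1-\epsilon$.
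\item Let $n\to\infty$ with $\ln q=o(\ln n)$. Every public $q$-ary system has
\[
K^*\leq(1+o(1))\frac{\ln n}{\beta_q},
\]
and the i.i.d.\ raised cosine system has $K^*\geq(1-o(1))\ln n/\beta_q$.
\item Fix a distribution $P$ with finite support $\Xi\subset[0,1]$, $|\Xi|\geq2$. As $n\to\infty$, the i.i.d.\ system with law $P$ has $K^*=(1+o(1))\ln n/\beta(P)$, where
\[
\beta(P)=-\ln\max_{t\neq0}\ \inf_{0<\lambda<1}\sum_xP(x)^\lambda P(x-t)^{1-\lambda}.
\]
\end{enumerate}
\end{theorem}
\seeapp

For $q$ equally spaced and equally likely symbols, $\beta(P)=\ln\frac{q}{q-1}$. The bound of \cite{ek} for uniformly symmetric fingerprints is therefore asymptotically optimal among all attacks when $q$ is fixed and $\ln M=N^{o(1)}$. The uniform distribution is not the best design, however, as Table \ref{tab} shows.

\begin{table}[h]
\centering
\caption{Limit of $K^*/\ln n$, computed from Theorem \ref{thm:public}}\label{tab}
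\begin{tabular}{l|cccccc}
Alphabet size $q$&2&3&4&8&16&64\\\hline
Uniform, equally spaced&1.44&2.47&3.48&7.49&15.5&63.5\\
Raised cosine (optimal)&1.44&2.89&4.72&16.1&58.2&856
\end{tabular}
\end{table}

\section{Attack on Probabilistic Codes with a Secret Key}\label{sec:key}
Tardos codes escape Theorem \ref{thm:public} because their biases are secret. Let $K^*(q,H)$ be the largest critical size among memoryless $q$-ary systems with key entropy at most $H$. This class contains Tardos codes with quantized biases. It also contains codes in which one short key determines the biases of all rows in an arbitrary way.

\begin{theorem}\label{thm:key}
For all $q\geq2$ and $H\geq0$,
\[
c\min\Big\{\sqrt n,\ q^2+\sqrt{h/\ln N}\Big\}\leq K^*(q,H)\leq C\min\Big\{\sqrt n,\ q^2\ln^2N+\sqrt{h\ln N}\Big\}.
\]
\end{theorem}
\seeapp

Up to powers of $\ln N$, a memoryless code thus has two ways to reach the limit $\sqrt n$. It can use $n^{1/4}$ symbols, or it can use a key of entropy $N$. A mixture of polynomially smaller amounts of both does not suffice.

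The attack for the upper bound splits $2k$ colluders into two groups of size $k$. Let $\mathcal{W}$ be the set of keys of probability at least $e^{-100(H+1)}$. Let $F_{w,i}$ and $\mu_{w,i}$ be the distribution function and the mean of coordinate $i$ under $P_w$, and write $F^{-1}(\tau)=\inf\{x:F(x)\geq\tau\}$.
\begin{enumerate}
\item Let $\widehat F_i$ be the empirical distribution function of the first group's copies in row $i$. Let $\Gamma_i(\tau)$ be the distance from $\tau$ to the set of values of $\widehat F_i$. Independently for each $i$, draw $\tau_i\in(0,1)$ with density proportional to $\exp(\sqrt k\,\Gamma_i(\tau))$.
\item Let $\mathbf{u}$ be the average of the second group's copies plus independent Gaussian noise of variance $1/k$ in each coordinate.
\item For each $w'\in\mathcal{W}$, form the candidate vector with entries
\begin{equation}\label{eq:cand}
\widehat F_i^{-1}(\tau_i)-F_{w',i}^{-1}(\tau_i)+\mu_{w',i}.
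\end{equation}
Let $\bg$ be the candidate nearest to $\mathbf{u}$, with ties broken by a fixed order on $\mathcal{W}$.
\item Let $\hs$ be the expectation of $\bg-\frac12\one$ over the randomness of steps 1 and 2, and release (\ref{eq:forge}).
\end{enumerate}
Step 1 uses the exponential mechanism \cite{mt} to find a stable quantile, in the spirit of \cite{dl}. For the true key, (\ref{eq:cand}) then equals $\bs+\bmu_w$ with high probability. The colluders need not identify the key. It is enough that $\bg$ is close to this vector, because the averaging in step 4 reduces the influence of each colluder by a further factor of about $\sqrt k$.

\section{Conclusion}\label{sec:con}
For bounded i.i.d.\ additive fingerprints, the difficulty of estimating the host determines the collusion resistance up to a constant factor. For public designs with $n^{o(1)}$ symbols, the raised cosine distribution is asymptotically optimal. For memoryless codes, alphabet size and key entropy contribute additively, up to logarithmic factors.

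We have not optimized the constants. The detector enumerates coalitions and the keyed attack enumerates keys, so neither is efficient in general. The logarithmic gaps in Theorem \ref{thm:key} remain open, as do its extension to keyed codes that are not memoryless and the extension of Theorem \ref{thm:iid} to unbounded fingerprints.

\section{Appendix}

\noindent\textit{Proof of Lemma \ref{lem:mask}}

Fix the host and the detector's coins. Let $\pi_j$ be the probability, over $\mathbf{G}$ alone, that the detector names $J_j$ when shown $\hs^{(j)}+\sigma\mathbf{G}$. Given $w$, $\mathbf{F}$, and the other colluders, this input does not depend on $J_j$, which is uniform on $M-K+1\geq M/2$ users. Hence $\E\pi_j\leq2/M$.

The likelihood ratio of $\hs+\sigma\mathbf{G}$ with respect to $\hs^{(j)}+\sigma\mathbf{G}$ has fourth moment $\exp(6\|\hs-\hs^{(j)}\|^2/\sigma^2)$ under the latter law. On the event (\ref{eq:stable}) this is at most $M^{1/2}$. By H\"older's inequality, the detector then names $J_j$ on the actual forgery with probability at most $\pi_j^{3/4}M^{1/8}$. By Jensen's inequality, the probability that (\ref{eq:stable}) holds and a colluder is named is at most
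\[
K(2/M)^{3/4}M^{1/8}\leq2M^{-1/8}.
\]
On the same event, $\|\by-\bs\|^2$ has conditional mean at most $(D+1)N/2$ and conditional variance at most $CN$. So $\by$ is admissible except with probability $C/N$. For large $N$, the total failure probability is below $0.1$.

\medskip
\noindent\textit{Proof of Lemma \ref{lem:trace}}

Since $|S|\leq2$, every $\Lambda(\cA)$ is positive. Also $\Lambda(\emptyset)=1$.

\emph{Innocent users.} Let $j$ be innocent, and condition on the host, the key, the forgery, and all other fingerprints. The entries of $\mathbf{f}_j$ are still independent, with their original laws given the key. For $j\notin\cA$ and $|\cA|<K$, the conditional mean of $\Lambda(\cA\cup\{j\})$ is therefore $\Lambda(\cA)$. So $Z_j$ has conditional mean at most $M^{-4}(Z-Z_j)$, where $Z-Z_j$ is fixed by the conditioning. By Markov's inequality, $j$ is named with probability at most $2M^{-3}$. The sum over $j$ is at most $1/M$.

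\emph{Reduction to one set.} Enlarge the coalition to a fixed set $\cA$ of $K$ users. If $\Lambda(\cA)\geq M^{4K}$, then $Z\geq2$ and $\sum_jZ_j\geq Z-1\geq Z/2$, so somebody is named. It remains to bound $\Lambda(\cA)$ from below. Write $W_i$ and $S_i$ for (\ref{eq:score}) evaluated on row $i$ of $\cA$.

Let $\mathcal{V}$ consist of the copies of $\cA$ and the attack's coins. Given $\mathcal{V}$, the forgery is fixed and the triples $(s_i,\theta_i,\bX_i)$ are independent. The conditional law of each triple depends only on row $i$ of the copies. We claim that
\begin{equation}\label{eq:zero}
\E[W_i\mid\mathcal{V}]=0.
\end{equation}
To see this, take the product of Lebesgue measure in $s$ with the law of the shift pair, and consider the map
\[
(s,\theta,\bX,\theta',\bX')\mapsto(s+t,\theta',\bX',\theta,\bX).
\]
It preserves this measure, the event that both $s$ and $s+t$ lie in $[0,B]$, and the copies $s\one+\bX$. It changes the sign of $\nabla(y-s)$. Thus, for each fixed $y$, the mean of $W$ given the copies is zero. Since $W$ is a linear combination of $\cos\omega y$ and $\sin\omega y$, this holds for all $y$ simultaneously, which proves (\ref{eq:zero}).

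\emph{Decomposition of the score.} Property 3 of Definition \ref{def:pair} gives
\[
S_i=W_i+\phi_i+b_i,\qquad \phi_i=\kappa\,\I\{\theta_i=0\}\cos\omega(y_i-s_i),
\]
where $b_i$ is the contribution of the event $s_i+t\notin[0,B]$. By property 1, $|W_i|\leq d_i$ and $|b_i|\leq\bar b_i$. Here $d_i$ and $\bar b_i$ are the values in row $i$ of
\[
d=\omega\,\E[\delta\mid\theta,\bX],\qquad \bar b=\omega\,\E\big[\delta\,\I\{s+t\notin[0,B]\}\mid\theta,s\big].
\]
Both lie in $[0,1]$, and neither depends on the forgery. Property 2 and the uniformity of $s$ give
\[
\E d^2\leq\omega^2v,\qquad \E\bar b\leq\omega\,\E[\delta|t|]/B=\omega v/B.
\]
Put $\zeta_i=3\gamma^2d_i^2+2\gamma\bar b_i$ and $V_i=\zeta_i-\gamma W_i$. We have $S_i^2\leq3(d_i^2+\kappa+\bar b_i)$, and $\ln(1+x)\geq x-x^2$ for $|x|\leq1/2$. It follows that
\begin{equation}\label{eq:logL}
\ln\Lambda(\cA)\geq\gamma\sum_i\phi_i-3\gamma^2\kappa N-\sum_iV_i.
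\end{equation}

\emph{Concentration.} Since $|V_i|\leq1$ and $V_i^2\leq2\gamma^2d_i^2+2\zeta_i^2\leq\zeta_i$,
\[
e^{V_i}\leq1+V_i+V_i^2\leq1-\gamma W_i+2\zeta_i.
\]
Condition on $\mathcal{V}$ and use (\ref{eq:zero}). The variables $\E[\zeta_i\mid\mathcal{V}]$ depend on different rows, so they are independent. Hence
\[
\E\exp\Big(\sum_iV_i\Big)\leq\prod_i(1+2\E\zeta_i)\leq\exp\big(N(6\gamma^2\omega^2v+4\gamma\omega v/B)\big).
\]
Except with probability $1/(2M)$, the sum $\sum_iV_i$ is thus at most this last exponent plus $\ln(2M)$.

By Hoeffding's inequality, at least $N/2$ rows have $\theta_i=0$, except with probability $e^{-N/8}$. This is at most $1/(2M)$ for large $C_0$, because $n\geq nv\geq C_0$. For an admissible forgery, the inequality $1-\cos x\leq x^2/2$ then gives
\[
\sum_i\phi_i\geq\kappa\big(N/2-\omega^2DN/2\big)=\kappa N/4.
\]
Substitute these bounds in (\ref{eq:logL}) and use $\omega B\geq212$. Outside an event of probability $1/M$, an admissible forgery has
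\[
\ln\Lambda(\cA)\geq N\gamma\omega^2v\Big(\frac1{12}-9\gamma-\frac4{\omega B}\Big)-\ln(2M)\geq\frac{N\gamma\omega^2v}{25}-2L.
\]
The right side is at least $4KL$ if we take $C_0=150/(\gamma\omega^2)$.

\medskip
\noindent\textit{Proof of Theorem \ref{thm:iid}}

\emph{Security.} Take $\theta=\theta'=0$, and let $\bX$ and $\bX'$ be conditionally i.i.d.\ given $\mathbf{a}(\bX)$. This coupling has both required symmetries. The two vectors have the same differences, so $\bX'=\bX-t\one$, where $t$ is symmetric, $|t|\leq1$, and $\E t^2=2r_K$. Properties 1 and 2 hold with $\delta=|t|$ and $v=2r_K$. By the symmetry of $t$,
\[
\E\nabla(z)=-\E[1-\cos\omega t]\cos\omega z.
\]
Property 3 follows because $x^2/3\leq1-\cos x\leq x^2/2$ for $|x|\leq1$. Lemma \ref{lem:trace} now gives the first assertion.

If $1\leq K\leq(K_{\rm est}-1)/C_0$, then $nr_K\geq nr_{K_{\rm est}-1}>K_{\rm est}-1\geq C_0K$, so the system is $K$-secure. Together with $K^*\geq1$, this gives $K^*\geq K_{\rm est}/(C_0+1)$.

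\emph{Attack.} Put $\epsilon=\min\{1,\alpha e^{-1-2/\alpha}\}$ and $k=\lceil K_{\rm est}/\epsilon\rceil$. Then $Nr_k\leq K_{\rm est}L\leq\epsilon kL$. By telescoping, some $K\in\{k+1,\dots,2k\}$ satisfies
\[
N(r_{K-1}-r_K)\leq\epsilon L.
\]
The bound $r_K\leq1/(4K)$ gives $K_{\rm est}\leq\sqrt n+1$, so $K\leq\sqrt N$ for large $N$.

Let $\hs$ be the Pitman estimate from $K$ copies, and let $\hs^{(j)}$ be the Pitman estimate from all but the $j$th. Clearly $\|\hs-\bs\|^2\leq N$. Use a common reference colluder $j'\neq j$ for both estimates. Then $\widehat s_i-\widehat s^{(j)}_i$ is the difference of two nested conditional expectations of $X_{j'}$. It lies in $[-1,1]$ and has mean square $r_{K-1}-r_K$. These differences are independent across $i$, so the Chernoff bound gives
\[
\Pr\big(\|\hs-\hs^{(j)}\|^2\geq\alpha L\big)\leq(e\epsilon/\alpha)^{\alpha L}\leq M^{-2}.
\]
A union bound over $j$ and Lemma \ref{lem:mask} finish the proof.

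\medskip
\noindent\textit{Proof of Corollary \ref{cor:fisher}}

If a distribution has finite variance and finite Fisher information $I$, then $Kr_K\to1/I$; see \cite{ih} and \cite[Eq.~(17)]{kybm}. In the first case this gives $K_{\rm est}\sim\sqrt{n/I(P)}$.

In the second case, let $P^\epsilon$ be $P$ convolved with a Gaussian of variance $\epsilon$. Conditioning additionally on the Gaussian variables in (\ref{eq:pitman}) shows that $r_K(P)\leq r_K(P^\epsilon)$. Thus $\limsup_KKr_K(P)\leq1/I(P^\epsilon)$. Fisher information is lower semicontinuous under weak convergence \cite[Sec.~4.4]{huber}, so $I(P^\epsilon)\to\infty$ as $\epsilon\to0$. Hence $Kr_K(P)\to0$ and $K_{\rm est}=o(\sqrt n)$. Apply Theorem \ref{thm:iid} in both cases.

\medskip
\noindent\textit{Proof of Theorem \ref{thm:public}}

\emph{Part 1.} Fix a row, with symbol distribution $P$ and support $\Xi$. The error $t=\widehat s_i-s_i$ of (\ref{eq:ml}) satisfies $\prod_jP(X_j-t)\geq\prod_jP(X_j)>0$. So it lies in $\Xi-\Xi$, a set of at most $q^2$ points. For a given $t\neq0$, the probability of this inequality is at most
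\[
\E\prod_{j=1}^K\sqrt{\frac{P(X_j-t)}{P(X_j)}}\leq\Big(\sum_x\sqrt{P(x)P(x-t)}\Big)^K.
\]
The last step is an equality for independent fingerprints. In a deterministic system the symbols are sampled without replacement, and the step is Maclaurin's inequality.

Join two points of $\Xi$ if they differ by $|t|$. The resulting graph is a disjoint union of paths with at most $q$ vertices. Its adjacency matrix therefore has largest eigenvalue at most $2\cos\frac\pi{q+1}$. Evaluating its quadratic form at the unit vector $\sqrt P$ gives
\begin{equation}\label{eq:bc}
\sum_x\sqrt{P(x)P(x-t)}\leq e^{-\beta_q}.
\end{equation}
Union bounds over $t$ and over the rows prove part 1. Equality holds in (\ref{eq:bc}) for the raised cosine distribution with $t=1/(q+1)$.

\emph{Upper bound in part 2.} Fix $0<\epsilon<1$ and let $K=\lceil(1+\epsilon)\ln n/\beta_q\rceil$, which is $n^{o(1)}$. The colluders release (\ref{eq:ml}) without noise. This forgery is admissible, since each error is at most $1$ in magnitude. By part 1, the expected number of wrong coordinates is at most $Ln^{-\epsilon+o(1)}$. With probability $1-o(1)$, there are at most $R=Ln^{-\epsilon/2}$ of them. The forgery then belongs to a set, determined by the host and the public design, of size at most
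\[
(eNq^2/R)^R=\exp\big(Ln^{-\epsilon/2}\ln(eq^2n^{1+\epsilon/2})\big)=M^{o(1)}.
\]
Given $\bs$, $\mathbf{F}$, and its coins, the detector names at most $M^{o(1)}$ different users on this set. The random coalition is independent of these data, so it contains one of those users with probability at most $KM^{o(1)-1}=o(1)$. The system is defeated.

\emph{Lower bound in part 2.} For finitely supported $P$, with $K$-fold product $P^K$, let
\[
\eta_K(t)=\sum_{\bx}\min\{P^K(\bx),P^K(\bx-t\one)\}.
\]
If $\bx$ and $\bx-t\one$ both lie in the support, the Pitman errors at these two points differ by $t$. Their squares then sum to at least $t^2/2$. Summing with the weights in $\eta_K(t)$ gives
\begin{equation}\label{eq:two}
r_K\geq t^2\eta_K(t)/4.
\end{equation}

Now take the raised cosine distribution and $t=1/(q+1)$. Let $Q(x)=e^{\beta_q}\sqrt{P(x)P(x-t)}$, which is a distribution on $\{2t,\dots,qt\}$. On this set let $\ell(x)=\ln(P(x)/P(x-t))$. The reflection $x\mapsto1+t-x$ preserves $Q$ and negates $\ell$, so $\E_Q\ell=0$. Also
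\[
1+\tfrac18\E_Q\ell^2\leq\E_Q\cosh(\ell/2)=e^{\beta_q}\sum_{x:\,Q(x)>0}\frac{P(x)+P(x-t)}2\leq e^{\beta_q}.
\]
Since $\beta_q\leq\ln2$, we obtain $\E_Q\ell^2\leq16\beta_q$. By Jensen's inequality,
\[
\eta_K(t)=e^{-K\beta_q}\,\E_{Q^K}\exp\Big(-\tfrac12\Big|\sum_j\ell(X_j)\Big|\Big)\geq\exp\big(-K\beta_q-2\sqrt{K\beta_q}\big).
\]
Hence, for all $q$ and $K$,
\begin{equation}\label{eq:rc}
r_K\geq\frac{\exp(-K\beta_q-2\sqrt{K\beta_q})}{4(q+1)^2}.
\end{equation}
For $K=\lfloor(1-\epsilon)\ln n/\beta_q\rfloor$, this gives $nr_K\geq n^{\epsilon-o(1)}\geq C_0K$. The system is $K$-secure by Theorem \ref{thm:iid}.

\emph{Part 3.} Chernoff's theorem \cite{chernoff} states that, for each nonzero $t\in\Xi-\Xi$,
\[
\eta_K(t)^{1/K}\to\inf_{0<\lambda<1}\sum_xP(x)^\lambda P(x-t)^{1-\lambda}.
\]
By (\ref{eq:two}), $r_K\geq e^{-K\beta(P)-o(K)}$. The error probability of (\ref{eq:ml}) in one row is at most $\sum_{t\neq0}\eta_K(t)=e^{-K\beta(P)+o(K)}$. The counting argument and the application of Theorem \ref{thm:iid} in part 2 now go through with $\beta(P)$ in place of $\beta_q$.

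\medskip
\noindent\textit{Proof of Theorem \ref{thm:key}: lower bound}

Since $K^*\geq1$, it suffices to construct a $K$-secure system in each of the ranges $1\leq K\leq\min\{q^2,c\sqrt n\}$ and $1\leq K\leq c\min\{\sqrt n,\sqrt{h/\ln N}\}$.

In the first range, use the raised cosine distribution on $q'=\max\{2,\lceil\sqrt K\rceil\}\leq q$ symbols. Then $K\beta_{q'}\leq\pi^2$ and $(q'+1)^2\leq9K$. By (\ref{eq:rc}), $Kr_K$ is bounded below by an absolute constant. Theorem \ref{thm:iid} applies if $c$ is small.

In the second range, we use a binary code with discretized Tardos biases, padded with constant rows as in \cite{buv}. Put
\[
m=\lceil3\sqrt K\rceil,\qquad \rho=4C_0mK/n.
\]
For small $c$ we have $m\rho\leq64C_0K^2/n\leq1/4$. Let $\theta$ equal $k/m$ with probability $\rho$ for each $k=1,\dots,m-1$, and let it equal $0$ with the remaining probability $\pi_0\geq3/4$. Given $\theta$, each entry is $1$ with probability $\sin^2(\pi\theta/2)$ and is $0$ otherwise. For small $c$, the key $(\theta_1,\dots,\theta_N)$ has entropy at most
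\[
Nm\rho\ln(e/\rho)\leq64C_0K^2L\ln(eN)\leq H.
\]

For $k=0,\dots,m$, let $Q_k$ be the law of $K$ independent bits with mean $\sin^2(\pi k/2m)$. Thus $Q_0$ is concentrated at $\mathbf{0}$ and $Q_m$ at $\one$. By the Cauchy--Schwarz inequality,
\[
\sum_{\bx}\min\{Q_k(\bx),Q_{k+1}(\bx)\}\geq\frac12\Big(\sum_{\bx}\sqrt{Q_k(\bx)Q_{k+1}(\bx)}\Big)^2=\frac12\cos^{2K}\frac\pi{2m}\geq\frac14.
\]
Let $\nu_k$ be $\min\{Q_k,Q_{k+1}\}$ scaled down to total mass $1/4$.

We build a shift pair as follows. For each $0\leq k<m$ and each $\bx$, put mass $\rho\nu_k(\bx)/2$ on each ordering of the two states $(k/m,\bx)$ and $((k+1)/m,\bx)$. The state $(1,\one)$ is read as $(0,\mathbf{0})$, so that $|t|=1$ for $k=m-1$ and $t=0$ otherwise. No state receives more than its probability as a marginal, because $\nu_{k-1},\nu_k\leq Q_k$ and $\rho/4\leq\pi_0$. Put the remaining mass on the diagonal. The coupling has both required symmetries.

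Off the diagonal, $\delta=1/m$ and $|\nabla(z)|\leq\omega/m$. Each $k$ contributes total mass $\rho/4$, so
\[
\E\delta^2=\E[\delta|t|]=\rho/(4m)=:v.
\]
Given $\theta\neq0$, an upward and a downward move each have probability $1/8$. Their increments are $\pm(\cos\omega(z-1)-\cos\omega z)/m$, which cancel. Given $\theta=0$, the two moves each have probability $\rho/(8\pi_0)$, and their increments are $(\cos\omega(z\mp1)-\cos\omega z)/m$. Property 3 therefore holds with $\kappa=v(1-\cos\omega)/\pi_0$. Since $nv=C_0K$, Lemma \ref{lem:trace} applies.

\medskip
The upper bound uses the following hypercontractive inequality. Its proof is the tensorization argument that goes back to Bonami \cite{bonami}.

\begin{lemma}\label{lem:hyper}
Let $(X_i,U_i)$, $i\leq N$, be independent pairs. Suppose that, for all $i$ and $x$, the law of $U_i$ given $X_i=x$ has $\chi^2$-divergence at most $\xi$ from the law of $U_i$. If $p\geq2$ and $(p-1)\xi\leq1$, then every bounded function $\bg(U_1,\dots,U_N)$ with values in a Euclidean space satisfies
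\[
\|T\bg\|_p^2\leq\|\E\bg\|^2+(p-1)\xi\,\|\bg-\E\bg\|_2^2,\qquad\text{where } T\bg=\E[\bg\mid X_1,\dots,X_N].
\]
In particular, $\|T\bg\|_p\leq\|\bg\|_2$.
\end{lemma}
\begin{IEEEproof}
For real random variables with $\E[Y'\mid Y]=0$ and $p\geq2$, it is known that $\|Y+Y'\|_p^2\leq\|Y\|_p^2+(p-1)\|Y'\|_p^2$ \cite{rio}. The same holds for vectors, by taking inner products with an independent standard Gaussian vector.

We use induction on $N$, the case $N=0$ being trivial. Write $\bg=\bg_0+\bg_1$ with $\bg_0=\E[\bg\mid U_1,\dots,U_{N-1}]$. Then $T\bg_0$ is a function of $X_1,\dots,X_{N-1}$, and $T\bg_1$ has mean zero given these variables. Hence
\[
\|T\bg\|_p^2\leq\|T\bg_0\|_p^2+(p-1)\|T\bg_1\|_p^2.
\]
Let $\bg^x=\E[\bg_1\mid U_1,\dots,U_{N-1},X_N=x]$. Since $\bg_1$ has mean zero in $U_N$, the Cauchy--Schwarz inequality gives $\|\bg^x\|_2^2\leq\xi\|\bg_1\|_2^2$. On $X_N=x$ we have $T\bg_1=T\bg^x$, and $\|T\bg^x\|_p\leq\|\bg^x\|_2$ by induction. So $\|T\bg_1\|_p^2\leq\xi\|\bg_1\|_2^2$. To finish, apply the induction hypothesis to $\bg_0$ and use $\|\bg-\E\bg\|_2^2=\|\bg_0-\E\bg\|_2^2+\|\bg_1\|_2^2$.
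\end{IEEEproof}

\medskip
\noindent\textit{Proof of Theorem \ref{thm:key}: upper bound}

Run the attack of Section \ref{sec:key} with
\[
k=\big\lceil C_1(q^2\ln^2N+\sqrt{h\ln N})\big\rceil,
\]
where $C_1$ is large, and put $p=\ln N$. The constants $C$ below do not depend on $C_1$. By (\ref{eq:avg}) we may assume $2k<K_0$. Then $2k\leq\sqrt N$ and $H\leq CN/\ln N$.

We have $\ln|\mathcal{W}|\leq100(H+1)$. Markov's inequality for $-\ln\Pr(w)$ gives $\Pr(w\notin\mathcal{W})\leq0.01$. From now on, fix $w\in\mathcal{W}$ and the host.

For the analysis only, define $\widetilde\bg$ and $\ts$ in the same way as $\bg$ and $\hs$, but with $s_i+F_{w,i}^{-1}(\tau_i)$ in place of $\widehat F_i^{-1}(\tau_i)$ in (\ref{eq:cand}). Then $\widetilde\bg$ is a fixed function of the pairs $(\tau_i,u_i)$, and $\bs+\bmu_w$ is always one of its candidates.

\emph{Step 1: $\hs$ is close to $\ts$.} By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart},
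\begin{equation}\label{eq:dkw}
\max_i\sup_x|\widehat F_i(s_i+x)-F_{w,i}(x)|<\frac1{8q},
\end{equation}
except with probability $2Ne^{-k/(32q^2)}\leq1/N$. The function $\widehat F_i$ has at most $q+1$ values, including $0$ and $1$. So $\Gamma_i\geq1/(4q)$ on a subset of $(0,1)$ of measure at least $1/2$. Given the copies, it follows that
\[
\Pr\big(\Gamma_i(\tau_i)<1/(8q)\big)\leq2e^{-\sqrt k/(8q)}\leq N^{-2}.
\]
If (\ref{eq:dkw}) holds and $\Gamma_i(\tau_i)\geq1/(8q)$, then $\widehat F_i(s_i+x)-\tau_i$ and $F_{w,i}(x)-\tau_i$ have the same sign for every $x$. In that case $\widehat F_i^{-1}(\tau_i)=s_i+F_{w,i}^{-1}(\tau_i)$. Thus, on (\ref{eq:dkw}), the conditional probability that $\bg\neq\widetilde\bg$ is at most $1/N$. The entries of both $\bg-\bs$ and $\widetilde\bg-\bs$ lie in $[-1,2]$, so on (\ref{eq:dkw})
\begin{equation}\label{eq:close}
\|\hs-\ts\|\leq3/\sqrt N.
\end{equation}

\emph{Step 2: accuracy.} The vector $\mathbf{e}=\mathbf{u}-\bs-\bmu_w$ is independent of the candidates. Its coordinates are independent because the system is memoryless. Hoeffding's lemma gives $\E e^{\langle\mathbf{b},\mathbf{e}\rangle}\leq e^{\|\mathbf{b}\|^2/k}$ for every $\mathbf{b}$. A candidate $\bs+\bmu_w+\mathbf{b}$ can be chosen only if $\langle\mathbf{b},\mathbf{e}\rangle\geq\|\mathbf{b}\|^2/2$, which has probability at most $e^{-k\|\mathbf{b}\|^2/16}$. A union bound over $\mathcal{W}$ gives, for $x\geq0$,
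\[
\Pr\Big(\|\widetilde\bg-\bs-\bmu_w\|^2\geq\frac{16(\ln|\mathcal{W}|+x)}k\Big)\leq e^{-x}.
\]
Integrating this tail, we obtain
\begin{equation}\label{eq:acc}
\|\widetilde\bg-\bs-\bmu_w\|_p^2\leq C(H+p)/k.
\end{equation}
By Jensen's inequality the same bound holds for $\ts+\frac12\one-\bs-\bmu_w$, and it is at most $CN/\ln N$. A nonnegative variable exceeds $e$ times its $p$-norm with probability at most $e^{-p}=1/N$. Since $\|\bmu_w-\frac12\one\|\leq\sqrt N/2$, we conclude from (\ref{eq:close}) that $\|\hs-\bs\|^2\leq N$, except with probability $2/N$.

\emph{Step 3: influence.} Fix $j$, condition on the fingerprints of the other colluders, and let $\hs^{(j)}$ be the conditional mean of $\ts$. Under this conditioning, the pairs formed by $X_i=f_{i,J_j}$ and $U_i=(\tau_i,u_i)$ are independent across $i$. We check that Lemma \ref{lem:hyper} applies with $\xi=16/k$.

Suppose that $j$ is in the first group. Changing $X_i$ changes $\widehat F_i$, and hence $\Gamma_i$, by at most $1/k$ uniformly. The density of $\tau_i$ changes by a factor of at most $e^{2/\sqrt k}$, and $u_i$ is unaffected. The divergence is therefore at most $(e^{2/\sqrt k}-1)^2\leq16/k$.

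Suppose that $j$ is in the second group. Changing $X_i$ shifts a Gaussian of variance $1/k$ by at most $1/k$, and $\tau_i$ is unaffected. The $\chi^2$-divergence is convex in its second argument, so it is at most $e^{1/k}-1\leq16/k$.

Also $(p-1)\xi\leq1$ by the choice of $k$. Apply Lemma \ref{lem:hyper} to $\widetilde\bg$ minus its conditional mean, and bound the conditional variance by the conditional second moment about $\bs+\bmu_w$. Raise the result to the power $p/2$ and average over the other colluders. Jensen's inequality and (\ref{eq:acc}) give
\[
\|\ts-\hs^{(j)}\|_p^2\leq\frac{16p}k\,\|\widetilde\bg-\bs-\bmu_w\|_p^2\leq\frac{Cp(H+p)}{k^2}\leq\frac{CL}{C_1^2}.
\]
For large $C_1$, it follows that $\|\ts-\hs^{(j)}\|^2\leq\alpha L/4$ for all $j$, except with probability $2k/N$.

Combine this with (\ref{eq:close}) and Step 2. Condition (\ref{eq:stable}) holds with probability at least $0.99-(2k+2)/N\geq0.95$, and Lemma \ref{lem:mask} shows that $2k$ colluders defeat the system.

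\end{document}
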